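\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}

\title{Three to One: A Short Proof of Deterrence under Vote-Left
in The Traitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{The Traitors}, a few Traitors hide among a majority of Faithful, and
one player is voted out each day. Under Knight's Vote-Left protocol the players
vote around a cycle, banish anyone who breaks it, and change to random voting
near the end. Knight's main theorem concerns players who must survive in order
to win, with uniform beliefs and no punishment pending. It says that nobody
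gains by departing alone from the protocol while \(n\) players and \(m\)
Traitors remain with \(n > 2m + 2\). The known proof derives a recurrence for
the value of compliance, evaluates it in small cases and finishes by induction.
We give a proof with none of these steps. A deviator can win only by naming the
last Traitor, a guess worth at most \(1/4\). A Faithful player who complies
against the last Traitor is, in each round, at most three times as likely to
lose as to win, and so wins with probability at least \(1/4\). The same count
shows that this probability is exactly \(1/3\) when \(n\) is odd.
\end{abstract}

\section{Introduction}

In a social deduction game, a majority tries to vote out a hidden minority
before being eliminated by it. The best known is Mafia, from which the
television game \emph{The Traitors} takes its cycle of public votes by day and
secret murders by night. The majority are called the Faithful, and the minority
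the Traitors.

Mathematical work on these games starts from uniformly random elimination.
Braverman, Etesami and Mossel \cite{braverman2008} established its optimality
for Mafia without detectives, when players care only about their team and can
randomise jointly. Migda\l{} \cite{migdal2010} solved the recurrence for the
resulting winning probabilities, and Wang \cite{wang2024} considered enforcing
the random choice in Werewolf by eliminating those who disobey it. Knight
\cite{knight2026} observed that the tie-break can supply the randomness, and
proposed the following protocol:
\begin{enumerate}[itemsep=1pt,topsep=4pt]
    \item vote around a fixed cycle, so that the vote is a complete tie;
    \item banish anyone who breaks the cycle;
    \item once the Faithful lead by at most two, have them vote at random.
\end{enumerate}
The main theorem of that paper \cite[Theorem~1]{knight2026} is that, with
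individual payoffs and uniform beliefs, no single player gains by breaking the
cycle.

The threat of punishment deters everyone except a Faithful player facing the
last Traitor, who might end the game with a lucky vote. That player has to be
shown that compliance is worth more than the guess. Knight's proof, the only
one we know of, writes a recurrence for the value \(h(n)\) of compliance with
\(n\) players. It computes \(h(5)\) and \(h(6)\) from \(h(3)\) and \(h(4)\), and
then proves \(h(n) > 1/(n-1)\) by induction in steps of two.

\subsection*{Contributions and outline}

Our main contribution is a proof that never computes the value of compliance
(Section~\ref{sec:deterrence}). We compare the chances of winning and of losing
\emph{within a single round}. The odds against the player are never worse than
three to one, so the constant \(1/4\) separates compliance from deviation for
every \(n\) at once. Comparing rounds in this way is the idea behind the
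classical craps principle \cite{pitman1993}. The vote count that bounds the
deviation is Knight's \cite[Lemmas~1 and~2]{knight2026}, and we prove it again
in condensed form. No result from elsewhere is used.

Section~\ref{sec:further} gives two supplements, on which that proof does not
depend. First, the same count yields \(h(n)\) exactly, and with it the beliefs
under which deterrence holds against the last Traitor. Second, when no
punishment is pending and everyone else follows the protocol, an individual
Traitor gains nothing from any strategy, even in the final rounds. Knight
checked the Traitors' votes in those rounds by enumeration for two to four
Traitors; our argument covers any number.

\section{Model}\label{sec:model}

We use the game of \cite{knight2026}. The players stand in a fixed cyclic
order, and \(L(i)\) is the first survivor after player \(i\). Traitors know all
the roles, whereas a Faithful player knows only their own. A round consists of
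a day and a night. By day, each survivor votes for another survivor; the votes
are cast simultaneously and then published. A player with the most votes,
chosen uniformly if there is a tie, is banished and has their role announced.
By night, the Traitors murder one of the Faithful.

A day begins in \emph{state} \((n, m)\) if \(n\) players survive, of whom
\(m \geq 1\) are Traitors. Play stops with a win for the Faithful as soon as no
Traitor is left. It stops with a win for the Traitors as soon as they reach
\emph{parity}, that is, make up at least half of the survivors. The states with
\(n > 2m + 2\) form the \emph{main game}, and those with
\(2m < n \leq 2m + 2\) the \emph{late game}.

\begin{assumption}[Individual payoffs]
To win, a player must be a surviving member of the winning side when play
stops. Each player seeks to maximise the probability of this event.
\end{assumption}

A Faithful player has \emph{uniform beliefs} if they regard all placements of
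the Traitors among the other survivors as equally likely.

\section{Deviation and compliance}\label{sec:deterrence}

\subsection{Strategy profile}

\begin{definition}[Knight's switching profile]
The profile \(\sigma^s\) keeps a public queue. Anyone who casts a vote other
than the prescribed one on a main-game day is added to it, with simultaneous
arrivals taken in the fixed order, and stays in it until eliminated.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item If the queue is empty, the public state is \(\mathtt{comply}\). In the
  main game each player \(i\) then votes for \(L(i)\). In the late game the
  Faithful vote independently and uniformly, and the Traitors all vote for one
  uniformly chosen Faithful, the \emph{target}.
\item If \(j\) heads the queue, then \(j\) votes for \(L(j)\) and everyone else
  votes for \(j\), in the main game and the late game alike.
\item The night's victim is chosen uniformly from the Faithful, leaving out the
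  head of the queue.
\end{itemize}
\end{definition}

\begin{observation}[Symmetry]\label{obs:symmetry}
Suppose that everyone follows \(\sigma^s\) from public state
\(\mathtt{comply}\). (i)~On a main-game day, and on any day with one Traitor,
all survivors are equally likely to be banished. (ii)~The choice of victim has
no effect on any Traitor's winning probability.
\end{observation}

Indeed, a main-game vote is a complete tie, and in a late game with one Traitor
all the votes are independent and uniform. For (ii), the banishment
probabilities never depend on the cyclic order, so a Traitor's prospects depend
only on the state, and every victim leads to the same state.

\subsection{Deterrence}

A \emph{departure} from \(\sigma^s\) is an action to which it gives probability
zero. A strategy for player \(i\) that first departs in a main-game state under
\(\mathtt{comply}\) therefore casts a vote other than \(L(i)\) there, and is
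unrestricted afterwards. As in \cite{knight2026},
Observation~\ref{obs:symmetry}(ii) disposes of changes to the choice of victim.

\begin{theorem}[Knight's deterrence theorem]\label{thm:main}
Suppose that a day begins in state \((n, m)\) with \(n > 2m + 2\), that the
public state is \(\mathtt{comply}\), and that the Faithful have uniform
beliefs. If the other players follow \(\sigma^s\), then a strategy that first
departs from \(\sigma^s\) in this state gives no player a higher winning
probability than \(\sigma^s\) does.
\end{theorem}

\begin{proof}
\emph{Deviation is worth at most \(1/4\).} Let \(i\) vote for \(j \neq L(i)\).
Then \(j\) alone has two votes, and is banished. Unless \(j\) was the last
Traitor, play reaches the next day, because \(n - 2 > 2m\). If \(i\) is still
alive then, the other \(n - 3 \geq 2\) survivors all vote for \(i\), who is
banished. So \(i\) wins only if \(j\) is the last Traitor. This is possible
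only when \(m = 1\) and \(i\) is Faithful, and it then has probability
\(1/(n-1) \leq 1/4\).

\emph{For such a player, compliance is worth at least \(1/4\).} Let \(i\)
comply, and consider any round that \(i\) enters, with \(k\) players, say. By
Observation~\ref{obs:symmetry}(i), \(i\) wins in this round with probability
\(1/k\). Moreover, \(i\) loses in this round with probability at most \(3/k\).
For \(k \leq 4\) this holds because \(1 - 1/k \leq 3/k\). For \(k \geq 5\) the
round cannot end in parity, so \(i\) loses in it only by being banished or
murdered, which has probability
\[
\frac{1}{k} + \frac{k-2}{k} \cdot \frac{1}{k-2} = \frac{2}{k}.
\]
Summing over the rounds, each weighted by the probability that \(i\) enters it,
gives \(\Pr(i \text{ loses}) \leq 3 \Pr(i \text{ wins})\). Hence \(i\) wins
with probability at least \(1/4\).
\end{proof}

\begin{remark}[Strictness]
The deviating vote is strictly worse than compliance. For a Faithful player
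with \(m = 1\), the first round has \(k \geq 5\), where the odds are only two
to one. For everyone else deviation is worth zero, while compliance is worth
more: each day may remove a member of either side, and each night may spare a
given Faithful.
\end{remark}

\section{Further results}\label{sec:further}

\subsection{The value of compliance}

Let \(h(n)\) be the winning probability of a given Faithful player under
\(\sigma^s\), from state \((n, 1)\) and public state \(\mathtt{comply}\).

\begin{proposition}[Three equally likely endings]\label{prop:exact}
For odd \(n \geq 3\) we have \(h(n) = 1/3\). For even \(n \geq 4\) we have
\(h(n) = (1 - q)/3\), where \(q = \prod_{k = 4, 6, \dots, n} (k-3)/k\).
\end{proposition}

\begin{proof}
In a round with \(k \geq 4\) players, the Traitor is banished, the player is
banished, or the player is murdered, with probability \(1/k\) each. With
\(k = 3\) there are again three equally likely endings, one for each
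banishment, and one of them is a win. The only other ending is that the player
survives the round with \(k = 4\) and is left alone with the Traitor. This is
impossible for odd \(n\), and has probability \(q\) for even \(n\). The
remaining probability is shared equally by one winning and two losing endings.
\end{proof}

The value \(h(n)\) is the same whoever the Traitor is, while a vote for
\(j \neq L(i)\) is worth the probability that \(j\) is the Traitor. With
\(m = 1\), \(n \geq 5\) and arbitrary beliefs, a Faithful player \(i\) is
therefore deterred exactly when no \(j \neq L(i)\) is suspected with
probability above \(h(n)\).

\subsection{Arbitrary strategies for a Traitor}

A Traitor could also vote as prescribed throughout the main game, perhaps
biasing the murders, and then abandon the target in the late game. The proof in
\cite{knight2026} does not consider this combination, but it does not pay
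either.

\begin{proposition}[Traitor best response]\label{prop:traitor}
Start from any state in public state \(\mathtt{comply}\), and let all players
other than one Traitor \(i\) follow \(\sigma^s\). Then \(\sigma^s\) is a best
response for \(i\), even if \(i\) chooses all the victims.
\end{proposition}

Appendix~\ref{app:traitor} contains the proof. In particular,
Theorem~\ref{thm:main} remains true if a biased murder, followed by arbitrary
play, is counted as a departure.

\section{Discussion}

The proof shows why the theorem needs the switch to random voting: it keeps the
chance of winning at \(1/k\) in the last round, when \(k\) is three or four.
It also shows how closely the two bounds fit. The worst odds that a complying
player meets are three to one, in a round with four players. The best odds
offered by a guess are also three to one, among the four suspects of the
smallest main-game state.

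For the Faithful, the restriction to the main game cannot be dropped. Knight
notes that late-game votes reveal information, and the state \((5, 2)\) gives a
concrete case. With positive probability all three Faithful vote for the same
Traitor, and the Traitors' target is then murdered. Only the surviving Traitor
voted as the banished one did, and so is exposed. A Faithful player who now
votes for that Traitor wins with probability at least \(1/2\), against \(1/3\)
under \(\sigma^s\).

\section{Conclusion}

Knight's deterrence theorem comes down to one comparison. A deviator must name
the last Traitor at once, at odds of three to one against or worse. A Faithful
player who complies against that Traitor faces odds of three to one against or
better in every round, and hence in the game as a whole.

\appendix

\section{Proof of Proposition~\ref{prop:traitor}}\label{app:traitor}

We use induction on \(n\). A deviating vote in the main game is worth zero to a
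Traitor, by the first paragraph of the proof of Theorem~\ref{thm:main}. Any
other action leaves the queue empty, so by induction \(i\) does best to follow
\(\sigma^s\) from the next day on, and the choice of victim is immaterial by
Observation~\ref{obs:symmetry}(ii). It remains to show that, on a late-game
day, a vote for the target \(T\) is at least as good as a vote for any
\(x \notin \{i, T\}\). For \(m = 1\) the two are equally good by symmetry, so
let \(m \geq 2\).

Write \(u(y)\) for the winning probability of \(i\) when \(y\) is banished.
Banishing a Faithful leads to parity within the round, so \(u(T) = 1\), the
largest possible value. Fix a profile of Faithful votes; all such profiles are
equally likely. Let \(c(y)\) count the votes for \(y\) from players other than
\(i\), and let \(M\) be the largest \(c(y)\) with \(y \notin \{x, T\}\). Then
\(c(T) \geq m - 1\), and the players other than \(T\) share at most
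\(n - m \leq m + 2\) of these votes.

\emph{Case 1 (\(c(x) \leq c(T)\)).} If \(c(T) \geq M\), a vote for \(T\)
banishes \(T\). Otherwise either vote can at most add its recipient to the tie
among the players with \(M\) votes, and a vote for \(T\) does so whenever a
vote for \(x\) would. In both situations \(T\) is at least as good as \(x\).

\emph{Case 2 (\(c(x) > c(T)\) and \(c(x) > M\)).} A vote for \(x\) banishes
\(x\), and a vote for \(T\) banishes \(x\) or \(T\). Again \(T\) is at least as
good.

\emph{Case 3 (\(c(T) < c(x) \leq M\)).} Here \(2m \leq c(x) + M \leq m + 2\).
This forces \(m = 2\) and \(c(T) = 1\), with four Faithful voters, two choosing
\(x\) and two choosing some \(y \notin \{x, T\}\). A vote for \(x\) is worth
\(u(x)\). A vote for \(T\) ties \(T\), \(x\) and \(y\), and is worth
\(a = (1 + u(x) + u(y))/3\).

Pair this profile with the one in which the first of the voters for \(x\),
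other than \(T\), votes for \(T\) instead. There a vote for \(x\) is worth
\(a\), and a vote for \(T\) is worth \(1\). The new profile belongs to Case~1.
It also determines the old one, which is recovered by moving the only Faithful
vote for \(T\) back to \(x\), so the pairs are disjoint. Over each pair, voting
for \(T\) totals \(a + 1\) and voting for \(x\) totals \(u(x) + a \leq a + 1\).

Summing over the pairs and the unpaired profiles shows that a vote for \(T\) is
optimal. \qed

\end{document}
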